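# On the minimax sample complexity of offline reinforcement learning under realizability and concentrability alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two assumptions are standard in offline reinforcement learning: a known class $\mathcal F$ contains the optimal action-value function (realizability), and the data cover every policy (concentrability). Under these two alone, the required sample size grows with the number $S$ of states, but the rate of growth has been unknown. The lower bound of Foster, Krishnamurthy, Simchi-Levi and Xu is of order $S^{1/3}$. The available upper bounds are linear in $S$ and make no use of $\mathcal F$.

In this paper we close the gap. With $n$ transitions, effective horizon $H$, concentrability coefficient $C$ and $\log_2|\mathcal F|\le L\le S$, the minimax suboptimality is, up to universal constants,
$$H\min\left\{1,\ \sqrt{\frac{CHL}{n}}+\frac{CH\sqrt S\,\{L\min(n,S)\}^{1/4}}{n}\right\}.$$
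Thus, at fixed horizon, coverage and accuracy, (i) order $S^{2/3}L^{1/3}$ transitions suffice, although most states may never be observed, and (ii) no smaller order suffices. We also show that (iii) the order becomes $\sqrt{SL}$ if the sampling distribution is known. The learner falsifies candidate value functions with a U-statistic test and evaluates the survivors by replaying the data.

The results have three limitations. They concern independent transitions rather than trajectories. As in the first construction of Foster et al., our hard instances contain data from states that no policy reaches. Finally, the confidence level is fixed and the constants are not optimized.

## 1. Introduction and motivation

In offline reinforcement learning a policy must be chosen from previously collected transitions. When there are many states, it is natural to supply the learner with a class $\mathcal F$ of candidates for the optimal action-value function $Q^*$. In regression, a correctly specified class makes the size of the domain irrelevant. Here it does not. The squared Bellman error of a candidate is the square of a conditional mean, and its unbiased estimation calls for two transitions from the same state (Baird, 1995).

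Guarantees free of $S$ have therefore added a third assumption to realizability and concentrability:

- One approach enlarges the representation assumption, to closure of $\mathcal F$ under the Bellman operator (Munos and Szepesvári, 2008; Chen and Jiang, 2019) or to realizability of density ratios (Zhan et al., 2022).
- Another strengthens coverage so that it also restricts the transition kernel (Xie and Jiang, 2021).

Chen and Jiang (2019) conjectured that some such addition is necessary. Foster et al. (2022) proved this: order $S^{1/3}$ transitions are needed even with two actions, two candidates and constant concentrability. Related barriers are known for policy evaluation from trajectories (Jia et al., 2024) and under partial coverage (Liu, Snyder and Wei, 2026). Duan, Jin and Li (2021) gave a lower bound of order $\sqrt S$ for the different task of minimizing the Bellman error over a class.

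On the other side, the best upper bound that we know of ignores $\mathcal F$ and treats the problem as tabular. It needs order $SCH^3/\varepsilon^2$ transitions for accuracy $\varepsilon$, up to logarithms (Li et al., 2024).

This leaves a basic question. Is a correct value function class worth anything without a third assumption? In particular, can a good policy be found from far fewer transitions than there are states, and if so, from how few? We answer by determining the minimax rate jointly in $n$, $S$, $\log|\mathcal F|$, $C$ and $H$. Table 1 shows the simplest consequence.

**Table 1.** Number of transitions needed for fixed $H$, fixed $C$ and small fixed accuracy, with $L=\log_2|\mathcal F|\le S$.

| Sampling distribution | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| unknown | $\Omega(S^{1/3})$ | $\tilde O(S)$ | $\Theta(S^{2/3}L^{1/3})$ |
| known | $\Omega(S^{1/3})$ | $\tilde O(S)$ | $\Theta(S^{1/2}L^{1/2})$ |

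The learner has two stages. The first multiplies Bellman residuals observed at the same state and rejects every candidate whose Bellman error is detectably large. The second estimates the value of each surviving greedy policy by stitching fresh transitions into episodes. When an episode runs out of data, the candidate supplies the remaining value.

The bias of the second stage is controlled by the product of two quantities: the number of episodes that run out of data, and the Bellman error that the test could have missed. This product gives the second term of the rate.

#### Organization of the paper

Sections 1.1 and 1.2 define the problem and state the main theorem. Section 2 develops the test. Section 3 analyzes the replay estimator and proves the upper bound. Section 4 proves the lower bound, Section 5 treats a known sampling distribution, and Section 6 lists open problems. Three longer proofs are in the appendices.

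We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

### 1.1 Problem of interest

A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial law $d_0$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. At $(s,a)$, the reward $r\in[0,1]$ and the next state $s'$ have joint law $P(\cdot\mid s,a)$.

A policy $\pi$ has value $J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr_t$ and value functions $V^\pi,Q^\pi$. Stars denote their optimal versions. We observe $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$ and $(r,s')\sim P(\cdot\mid s,a)$.

**Condition R.** $Q^*$ belongs to a class $\mathcal F$ of at most $2^L$ functions $\mathcal S\times\mathcal A\to[0,H]$, where $L\ge1$ is an integer.

**Condition C.** $\mathbb P^\pi(s_t=s,a_t=a)\le C\mu(s,a)$ for all $s,a,t$ and all, possibly nonstationary, policies $\pi$.

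The learner knows $\mathcal S,\mathcal A,d_0,\gamma,\mathcal F$ and $C$, but neither $P$ nor $\mu$. Call $\varepsilon$ *attainable* if, for every $(\mathcal S,\mathcal A,d_0,\mathcal F)$ with $|\mathcal S|\le S$, some learner returns $\hat\pi$ with
$$\mathbb P\{J^*-J(\hat\pi)\le\varepsilon\}\ge3/4$$
for all $(P,\mu)$ satisfying Conditions R and C. The minimax error $\varepsilon^*=\varepsilon^*(n,S,L,C,H)$ is the infimum of the attainable values.

### 1.2 The minimax rate and its consequences

Define
$$\mathcal R=H\min\left\{1,\ \sqrt{\frac{CHL}{n}}+\frac{CH\sqrt S\,\{L\min(n,S)\}^{1/4}}{n}\right\}.$$

**Theorem 1.1.** For all $n\ge1$, $S\ge10$, $1\le L\le S$, $C\ge10$ and $H\ge2$, we have $\varepsilon^*\asymp\mathcal R$. The lower bound holds even with two actions, known deterministic rewards, and $Q^\pi\in\mathcal F$ for every policy $\pi$.

The two directions are Theorems 3.4 and 4.3. Solving for $n$ gives the following.

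**Corollary 1.2.** Under the same conditions, if $\varepsilon/H$ is below a universal constant, the sample size necessary and sufficient for accuracy $\varepsilon$ is of order
$$\frac{CH^3L}{\varepsilon^2}+\min\left\{\Big(\frac{CH^2}{\varepsilon}\Big)^{4/3}S^{2/3}L^{1/3},\ \frac{CH^2}{\varepsilon}\,S^{3/4}L^{1/4}\right\}.$$

*Remark 1.3.* At $L=S$ this is the tabular rate. For smaller $L$, the exponent of $S$ changes from $2/3$ to $3/4$ when $CH^2/\varepsilon$ exceeds $(S/L)^{1/4}$. The dependence on $S$ disappears once $\varepsilon\le H(L/S)^{3/4}$.

#### Notation

For $f\in\mathcal F$, let $V_f(s)=\max_af(s,a)$ and let $\pi_f$ be its greedy policy, with ties broken by a fixed rule. Let $P_f$ be the state transition matrix of $\pi_f$, and put $D_f=d_0\sum_{t\ge0}(\gamma P_f)^t$. Our upper bounds use Condition C only through
$$D_f(s)\le CH\mu(s,\pi_f(s))\qquad(f\in\mathcal F,\ s\in\mathcal S).\tag{1.1}$$

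The learner forms three folds with independent Poisson$(n/60)$ sizes. By Markov's inequality their total exceeds $n$ with probability at most $1/20$. We count this event as a failure and analyze the exact Poisson experiment. For fixed $f$, the numbers of observations at the pairs $(s,\pi_f(s))$ are then independent across states and folds, and are Poisson with means
$$\lambda_s=n\mu(s,\pi_f(s))/60.$$
We put $b_s=\min(1,\lambda_s)$.

## 2. The null hypothesis and a test for a candidate value function

### 2.1 The null hypothesis

Fix $f$. An observation at $(s,\pi_f(s))$ has normalized residual
$$\delta=\{r+\gamma V_f(s')-V_f(s)\}/H\in[-1,1].$$
Let $g_s=\mathbb E\delta$ and $q_s=\mathbb E\delta^2$ at that pair. Then
$$V^{\pi_f}-V_f=H\sum_{t\ge0}(\gamma P_f)^tg.\tag{2.1}$$

**Definition 2.1.** The *detectable Bellman error* of $f$ is
$$\mathcal E(f)=\sum_s\mathcal E_s,\qquad \mathcal E_s=\frac{\lambda_s^2g_s^2}{1+\lambda_s|g_s|+\lambda_sq_s}.$$

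At a rarely sampled state, $\mathcal E_s$ is of order $g_s^2$ times the probability of seeing the state twice. At a frequently sampled state, it is the exponent in Bernstein's inequality. We test the null hypothesis $\mathcal E(f)\le1$, which holds in particular for $f=Q^*$.

**Lemma 2.2.** If $\|f-Q^*\|_\infty\le1/n$, then $\mathcal E(f)\le1$.

*Proof.* The Bellman equation for $Q^*$ gives $|g_s|\le2/(nH)\le1/n$, and $\mathcal E_s\le\lambda_s|g_s|$. ∎

### 2.2 A test and its statistical properties

Let $W_s$ be the sum of the squared residuals at $s$ in the first fold, and set $\eta_s=1/(4\sqrt{1+W_s})$. With $\delta_i$ the residuals at $s$ in the second fold, define
$$T_s=\frac12\prod_i(1+\eta_s\delta_i)+\frac12\prod_i(1-\eta_s\delta_i)-1.$$

*Remark 2.3.* The statistic $T_s$ is a sum of unnormalized U-statistics of even orders, beginning with $\eta_s^2\sum_{i<j}\delta_i\delta_j$. Liu, Mukherjee and Robins (2020) use second-order U-statistics of residuals to falsify the accuracy of a fitted regression without structural assumptions. The higher-order terms here ensure $T_s\ge-1$ without adding bias when $g_s=0$. This permits a union bound over $\mathcal F$ with no logarithmic loss.

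The two products are betting martingales (Waudby-Smith and Ramdas, 2024). Normalization by an independent fold is analogous to the flattening of Diakonikolas and Kane (2016).

**Lemma 2.4.** There is a universal constant $c$ such that:

(i) if $\mathcal E_s\le1$, then $0\le\mathbb ET_s\le c\,\mathcal E_s$ and $\mathbb ET_s^2\le cb_s^2$;

(ii) for every value of $\mathcal E_s$ and every $\theta\in[0,1]$,
$$\mathbb Ee^{-\theta T_s}\le\exp(-\theta\mathcal E_s/64+c\theta^2b_s^2).$$

The proof is in Appendix A.

For each $f$, take nonrandom weights $\omega_s\in[0,1]$. Let $\nu\ge1$ satisfy $\sum_s\omega_s^2b_s^2\le\nu$ for every $f$. We *accept* $f$ if
$$\sum_s\omega_sT_s\le a\sqrt\nu,\tag{2.2}$$
where $a$ is a sufficiently large universal constant. Except in Section 5, we use $\omega_s=1$ and $\nu=\min(n,S)$, which require no knowledge of $\mu$.

**Theorem 2.5.**

(i) Any fixed $f$ with $\mathcal E(f)\le1$ is accepted with probability at least $19/20$.

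(ii) With probability at least $19/20$, every accepted $f\in\mathcal F$ satisfies $\sum_s\omega_s\mathcal E_s\lesssim\sqrt{L\nu}+L$.

*Proof.* The $T_s$ are independent. In (i), the left side of (2.2) has mean at most $c$ and variance at most $c\nu$, so Chebyshev's inequality applies.

For (ii), put $\theta=\min(1,\sqrt{L/\nu})$. Then $\theta^2\nu\le L$ and $\theta(\sqrt{L\nu}+L)\ge L$. Suppose $\sum_s\omega_s\mathcal E_s\ge c'(\sqrt{L\nu}+L)$. By Markov's inequality and Lemma 2.4(ii), $f$ is accepted with probability at most
$$\exp\Big(\theta a\sqrt\nu-\frac\theta{64}\sum_s\omega_s\mathcal E_s+c\theta^2\nu\Big)\le\exp\{(a+c-c'/64)L\}.$$
This is at most $2^{-L}/20$ for large $c'$. Take a union bound over $\mathcal F$. ∎

## 3. A replay estimator and the upper bound

### 3.1 The estimator and its conditional bias

Let $m=\lfloor n/(360CH)\rfloor$ and suppose $m\ge1$. By (1.1),
$$\lambda_s\ge6mD_f(s).\tag{3.1}$$

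Fix $f$, and put the third-fold observations at $(s,\pi_f(s))$ in a queue attached to $s$. Run $m$ episodes in succession, each starting from an independent draw from $d_0$. At state $s$:

- If the queue is nonempty, remove its first entry $(r,s')$ and add $r$ to the return. Stop with probability $1-\gamma$, and otherwise move to $s'$.
- If the queue is empty, add $V_f(s)$ to the return and stop. We say that the episode *stalls*.

Let $X_i$ be the return of episode $i$, and put $\hat J_f=m^{-1}\sum_iX_i$. The queues are restored before the next candidate is evaluated. Stitching transitions into episodes appears in Fonteneau et al. (2010), and queue-based replay in Mandel et al. (2016).

Every entry removed from a queue is a fresh draw from the MDP, so the following construction has the same law. Draw the queue lengths $n_s\sim\mathrm{Poisson}(\lambda_s)$. Independently, draw $m$ independent *complete* episodes of $\pi_f$, which end only by the geometric stopping rule. Then truncate the episodes, in order, at their stalls.

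Let $\mathcal G_i$ be generated by the queue lengths and the first $i$ complete episodes. Put $p_i=\mathbb P(\text{episode }i\text{ stalls}\mid\mathcal G_{i-1})$.

**Lemma 3.1.**
$$\frac{|\mathbb E[X_i\mid\mathcal G_{i-1}]-J(\pi_f)|}{H}\le\frac{3\mathcal E(f)}m+\sqrt{\frac{\mathcal E(f)}m\Big(\frac Sm+p_i\Big)}.$$

*Proof.* Condition on $\mathcal G_{i-1}$. The stall time is a stopping time of the complete episode. Let $\rho(s)$ be the probability of stalling at $s$, and let $D'=\rho\sum_{t\ge0}(\gamma P_f)^t$. This is the expected number of visits to each state from the stall onward. Hence $D'(s)\le D_f(s)\le\lambda_s/m$, and $D'$ has total mass $Hp_i$.

The bias equals $\sum_s\rho(s)(V_f-V^{\pi_f})(s)$. By (2.1), its absolute value is at most $HG$, where $G=\sum_sD'(s)|g_s|$.

We next use a total variance argument of the kind in Azar, Munos and Kappen (2013). Write $u=V_f/H$ and $Y=(1-\gamma)r+\gamma u(s')$, so that $\delta=Y-u(s)$. By convexity, $Y^2\le1-\gamma+\gamma u(s')^2$. Since $\delta^2=Y^2-u(s)^2-2u(s)\delta$,
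$$q_s\le1-\gamma+(\gamma P_fu^2-u^2)(s)+2|g_s|.$$
Summing against $D'$ and using $D'(I-\gamma P_f)=\rho\ge0$ gives $\sum_sD'(s)q_s\le p_i+2G$.

On the support of $D'$, put $v_s=\lambda_s^{-1}+|g_s|+q_s$, so that $\lambda_sg_s^2/v_s=\mathcal E_s$. By the Cauchy–Schwarz inequality,
$$G^2\le\Big(\sum_sD'(s)\frac{g_s^2}{v_s}\Big)\Big(\sum_sD'(s)v_s\Big)\le\frac{\mathcal E(f)}m\Big(\frac Sm+p_i+3G\Big).$$
Solving for $G$ proves the lemma. ∎

**Lemma 3.2.** For $t>0$, with probability at least $1-2e^{-t}$, we have $\sum_{i=1}^mp_i\le3(S+t)$.

The proof is in Appendix B. The bound has no factor of $H$, although one episode may consume many entries from the same queue.

**Theorem 3.3.** For fixed $f$ and $t\ge1$, with probability at least $1-4e^{-t}$,
$$|\hat J_f-J(\pi_f)|\lesssim H\left\{\sqrt{\frac tm}+\frac{t+\mathcal E(f)+\sqrt{\mathcal E(f)(S+t)}}m\right\}.$$

*Proof.* We have $0\le X_i\le H+\ell_i$, where the length $\ell_i$ of the complete episode is geometric with mean $H$ and independent of $\mathcal G_{i-1}$. Thus $X_i/H$ is conditionally subexponential with universal parameters. Bernstein's inequality for martingales gives
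$$\Big|\hat J_f-\frac1m\sum_i\mathbb E[X_i\mid\mathcal G_{i-1}]\Big|\lesssim H\Big(\sqrt{\frac tm}+\frac tm\Big)$$
with probability at least $1-2e^{-t}$. Average Lemma 3.1 over $i$, use concavity of the square root, and apply Lemma 3.2. ∎

### 3.2 The learner

Among the candidates accepted by (2.2), choose $\hat f$ with the largest $\hat J_f$, and return $\hat\pi=\pi_{\hat f}$. Return any policy if none is accepted or if $m=0$.

**Theorem 3.4.** Let $|\mathcal F|\le2^L$ with $L\ge1$. Suppose (1.1) holds and some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-Q^*\|_\infty\le1/n$. Then $J^*-J(\hat\pi)\lesssim\mathcal R$ with probability at least $4/5$.

*Proof.* If $n<360CHL$, then $\mathcal R\asymp H$ and the claim is trivial. Otherwise $L\le m\le n$ and $m\asymp n/(CH)$.

Apply Theorem 3.3 to every $f\in\mathcal F$ with $t=L+5$. The total failure probability is below $1/20$. Adding the Poissonization event and the two events in Theorem 2.5 gives at most $1/5$.

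Outside these events, $f^\circ$ is accepted by Lemma 2.2. Moreover, every accepted $f$ has
$$\mathcal E(f)\lesssim\Gamma:=\sqrt{L\min(n,S)}+L\le2(S+L),$$
and therefore
$$|\hat J_f-J(\pi_f)|\lesssim H\left\{\sqrt{\frac Lm}+\frac{\sqrt{\Gamma(S+L)}}m\right\}.$$

If $L\le S$, then $\Gamma\le2\sqrt{L\min(n,S)}$, which gives the two terms in $\mathcal R$. If $L>S$, the second term in braces is at most $2L/m\le2\sqrt{L/m}$.

By the choice of $\hat f$, the difference $J(\pi_{f^\circ})-J(\hat\pi)$ is at most twice this estimation error. Finally, $J^*-J(\pi_{f^\circ})\le2H\|f^\circ-Q^*\|_\infty\le2H/n$, and no policy has suboptimality above $H$. ∎

## 4. A matching lower bound

### 4.1 Reduction to testing independent blocks

Set $B=\min(L,\lfloor S/10\rfloor)$ and $k=\lfloor S/(10B)\rfloor$. Then $B\asymp L$ and $Bk\asymp S$.

All our instances have two actions and three absorbing states $x_+,x_-,x_0$, with rewards $1,0,1/2$. Every other state has reward $1/2$. The other states form $B$ blocks, and block $b$ carries a sign $\sigma_b$.

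Block $b$ contains a decision state $o_b$ and a hub $h_b$. The initial law puts mass $w/B$ on each $o_b$ and mass $1-w$ on $x_0$. At $o_b$, one action leads to $h_b$ and the other to $x_0$. At all other states the actions have the same effect. No transition enters a decision state, so $Q^\pi=Q^*$ for every $\pi$.

We specify the transitions and $\mu$ together through nonnegative *flows* $\Lambda(s,s')$. Write $\Lambda(s)=\sum_{s'}\Lambda(s,s')$ and $\Lambda_{\rm tot}=\sum_s\Lambda(s)$, and set
$$\mu(s,a)=\frac{\Lambda(s)}{2\Lambda_{\rm tot}}.$$
At a nondecision state with positive flow, set $P(s'\mid s,a)=\Lambda(s,s')/\Lambda(s)$. Each absorbing state has total flow $10n$, and each decision state has total flow $10n/B$.

If $\Lambda_{\rm tot}\le50n$, Condition C follows from
$$\sup_\pi\mathbb P^\pi(s\text{ is ever visited})\le C\Lambda(s)/(100n)\quad\text{for all }s.\tag{4.1}$$
This holds at absorbing and decision states because $C\ge10$.

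We use centered values $u=2V^*/H-1$. Thus $u(x_\pm)=\pm1$ and $u(x_0)=0$, while $u(s)=\gamma\,\mathbb Eu(s')$ at the other nondecision states. Suppose a state has self-loop flow $(H-1)\ell$, and flow $t$ to other states whose flow-weighted mean value is $\bar u$. Since $(1-\gamma)(H-1)=\gamma$,
$$u(s)=\frac{\gamma t}{t+\gamma\ell}\,\bar u.\tag{4.2}$$
When $t=\ell$, the factor is $\alpha=\gamma/(1+\gamma)\in[1/3,1/2]$.

In the *Poisson experiment*, one observes a Poisson$(\Lambda_{\rm tot})$ number of tuples. The transition counts are then independent Poisson variables whose means are the flows. At nondecision states the recorded actions are independent fair coins.

**Lemma 4.1.** Consider a prior under which the blocks are independent and the signs are uniform. Suppose that:

(i) $Q^*$ depends only on the signs, and $u(h_b)=\sigma_b\Delta$ for a fixed $\Delta>0$;

(ii) (4.1) holds, and $\mathbb P(\Lambda_{\rm tot}>50n)\le1/18$;

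(iii) in the Poisson experiment, the laws of the data from block $b$ given $\sigma_b=+1$ and given $\sigma_b=-1$ are within total variation $1/10$.

Then $\varepsilon^*\ge Hw\Delta/40$.

*Proof.* Take $\mathcal F$ to be the $2^B$ possible functions $Q^*$. Let $\mathsf{Err}\in[0,1]$ be the average over $b$ of the probability that $\hat\pi$ takes the worse action at $o_b$. Then
$$J^*-J(\hat\pi)=\gamma Hw\Delta\,\mathsf{Err}/2\ge Hw\Delta\,\mathsf{Err}/4.$$
By independence and (iii), every rule in the Poisson experiment has $\mathbb E\,\mathsf{Err}\ge0.45$. Hence $\mathbb P(\mathsf{Err}>0.1)\ge0.35/0.9>0.38$.

Any learner for sample size $n$ defines such a rule by using the first $n$ tuples. Since $\Lambda_{\rm tot}\ge40n$, Chebyshev's inequality shows that fewer than $n$ are available with probability below $0.03$. As $0.38-0.03-1/18>1/4$, some instance with $\Lambda_{\rm tot}\le50n$ makes the learner have $\mathsf{Err}>0.1$ with probability above $1/4$. ∎

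### 4.2 Planted chains, mirror chains and decoys

Fix $p\in[0,1/2]$ and $0<\lambda\le\min\{1,n/(CHBk)\}$. Put $\beta=1/8$ and
$$w=CHBk\lambda/(50n).\tag{4.3}$$

We describe one block, writing $\sigma$ for its sign. Add a state $z$ that has $\mu$-mass zero and moves to $x_\sigma$, so that $u(z)=\gamma\sigma$. Also add four layers of $k$ states each. The MDP then has $3+B(3+4k)\le S$ states.

Using an independent uniform permutation in each layer, arrange these $4k$ states into $k$ chains, each with one state per layer. Every chain state has self-loop flow $(H-1)\lambda$. Each state in the first three layers also sends flow $\lambda$ to the next state of its chain.

Each chain independently receives a type, which determines the remaining flows from its last state:

| Type | Probability | Flow to $x_\pm$ | Flow to $z$ |
|---|---|---|---|
| planted | $(1-p)/2$ | $\lambda(1\pm\sigma\beta)/2$ | $0$ |
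| mirror | $(1-p)/2$ | $\lambda(1-2\beta/\gamma\mp\sigma\beta)/2$ | $2\lambda\beta/\gamma$ |
| decoy | $p$ | $(1-\beta')/2$ | $\beta'$ |

Here $\beta'=\beta(1+\gamma\lambda)/\{\gamma(1+\gamma)\}\in[1/16,1/4]$. The three flows sum to $\lambda$ for planted and mirror chains, and to $1$ for decoys.

By (4.2), the last state has value $\alpha\beta\sigma$ for all three types. Consequently every state in layer $j$ has value $\alpha^{5-j}\beta\sigma$.

Let $K$ be the number of planted chains, and put $\bar K=k(1-p)/2$ and $\zeta=\alpha^4\beta$. The hub has self-loop flow $2k(H-1)\lambda$. It sends flow $\lambda$ to the first state of each planted chain, and flow
$$\tfrac\lambda2\{2k-K\mp\sigma\zeta(K-\bar K)\}\tag{4.4}$$
to $x_\pm$. Its flow to other states thus totals $2k\lambda$, with mean value $\sigma\zeta\bar K/(2k)$. Hence $u(h_b)=\sigma\Delta$, where $\Delta=\alpha^5\beta(1-p)/4\asymp1$. No value depends on the types or permutations, so Lemma 4.1(i) holds.

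Mirror chains, decoys and $z$ are unreachable. A hub is visited with probability at most $w/B$, and a state of a planted chain with probability at most $w/(2kB)$. Their total flows are $2kH\lambda$ and $H\lambda$, so (4.3) gives (4.1). Finally,
$$\Lambda_{\rm tot}\le40n+6HBk\lambda+\#\{\text{decoys}\}\le41n+\#\{\text{decoys}\}.$$
By Markov's inequality, Lemma 4.1(ii) holds whenever $pBk\le n/2$.

**Lemma 4.2.** There is a universal $c_0\in(0,1)$ such that Lemma 4.1(iii) holds in each of the following cases:

(i) $p>0$ and $\lambda\le c_0(p/k)^{1/4}$;

(ii) $p=0$ and $\lambda\le c_0k^{-1/2}$.

The proof is in Appendix C.

**Theorem 4.3.** Under the conditions of Theorem 1.1, $\varepsilon^*\gtrsim\mathcal R$.

*Proof.* In the construction above, take
$$p=\tfrac12\min\{1,n/(Bk)\},\qquad \lambda=\min\{c_0(p/k)^{1/4},\,n/(CHBk)\}.$$
We have
$$Bk(p/k)^{1/4}=\sqrt{Bk}\,(B\cdot pBk)^{1/4}\asymp\sqrt S\,\{L\min(n,S)\}^{1/4}.$$
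Lemmas 4.1 and 4.2 therefore give
$$\varepsilon^*\gtrsim Hw\asymp H\min\big[1,\ CH\sqrt S\,\{L\min(n,S)\}^{1/4}/n\big].$$

For the other term, use blocks containing only $o_b$ and $h_b$, and take $w=1$. Put $t=100n/(CHB)$. Give $h_b$ self-loop flow $(H-1)t$ and flow $t(1\pm\sigma_b\beta_0)/2$ to $x_\pm$, where $\beta_0=\min(1,t^{-1/2})/20$.

Then $\Lambda_{\rm tot}\le50n$, (4.1) holds, and $\Delta=\alpha\beta_0$. The Kullback–Leibler divergence between Poisson laws with means $x$ and $y$ is at most $(x-y)^2/y$. The divergence between the two laws of a block is therefore at most $8t\beta_0^2\le1/50$. Pinsker's inequality verifies Lemma 4.1(iii), so
$$\varepsilon^*\gtrsim H\min\{1,\sqrt{CHL/n}\}.$$
The larger of the two lower bounds is of order $\mathcal R$. ∎

*Remark 4.4.* Balancing planted states by unreachable states that lead to an unobserved state is due to Foster et al. (2022). Masking collisions by heavier, uninformative elements is the device behind the exponent $2/3$ in closeness testing (Valiant, 2011; Chan et al., 2014). Diakonikolas et al. (2021) obtained the corresponding cube-root dependence on the logarithm of the failure probability.

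Here decoys alone do not suffice, because observed transitions from the hub identify planted states. The randomly linked chains separate that information from the transitions that reveal $\sigma$.

*Remark 4.5 (Linear classes).* Suppose instead that $Q^*$ lies in a known linear space of dimension $d$, where $2\le d\le S$. Our hard classes span at most $B+1$ dimensions, so the lower bound holds with $L=d-1$. The $[0,H]$-valued members of the space have a $1/n$-net in supremum norm of size at most $(1+2nH)^d$. Theorem 3.4 therefore applies with $L=\lceil d\log_2(1+2nH)\rceil$, and the rate is determined up to logarithms.

## 5. The case of a known sampling distribution

Let $\varepsilon^*_{\rm known}$ be the minimax error when the learner is also given $\mu$.

**Theorem 5.1.** Under the conditions of Theorem 1.1,
$$H\min\Big\{1,\frac{CH\sqrt{SL}}n\Big\}\ \lesssim\ \varepsilon^*_{\rm known}\ \lesssim\ H^2\Big(\frac{C\sqrt{SL}}n\Big)^{1/2}.$$
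In particular, for fixed $H$ and sufficiently small fixed accuracy, the sample complexity is of order $C\sqrt{SL}$.

*Proof.* For the lower bound, take $p=0$ and $\lambda=\min\{c_0k^{-1/2},n/(CHBk)\}$ in Section 4.2. All instances then have the same $\mu$. Apply Lemmas 4.1 and 4.2(ii), noting that $B\sqrt k\asymp\sqrt{SL}$.

For the upper bound, put $\lambda_0=\sqrt{L/S}$ and $\omega_s=\min(1,\lambda_0/b_s)$. We may take $\nu=L$ in (2.2). By Theorem 2.5, with probability above $3/4$, the function $Q^*$ is accepted and every accepted $f$ has $\sum_s\omega_s\mathcal E_s\lesssim L$.

We always have $\mathcal E_s\ge b_s\lambda_sg_s^2/3$, and $\omega_sb_s=\lambda_0$ when $\lambda_s\ge\lambda_0$. Therefore
$$\sum_s\lambda_sg_s^2\le S\lambda_0+\frac3{\lambda_0}\sum_s\omega_s\mathcal E_s\lesssim\sqrt{SL}.$$

Return $\pi_f$ for an accepted $f$ maximizing $\mathbb E_{d_0}V_f$. This maximum is at least $J^*$. By (2.1), the Cauchy–Schwarz inequality and (1.1),
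$$J^*-J(\pi_f)\le H\sum_sD_f(s)|g_s|\le H^2\Big(\frac{60C}n\sum_s\lambda_sg_s^2\Big)^{1/2}.\qquad∎$$

## 6. Concluding remarks

Realizability without a third assumption saves a polynomial factor over tabular learning, and Theorem 1.1 gives the size of the saving. Three questions remain open:

- Is the exponent still $2/3$ when the data are trajectories of a behavior policy and the horizon grows with $S$?
- When $\mu$ is known, what is the sharp joint dependence on the horizon and the accuracy?
- Our learner enumerates $\mathcal F$. Can the same rate be attained in polynomial time for linear classes?

## Appendix A. On the moments and lower tail of $T_s$

We prove Lemma 2.4. Drop the subscript $s$. Changing the sign of all residuals leaves $T$ unchanged, so assume $g\ge0$. Put
$$x=\lambda g,\qquad y=\lambda q,\qquad v=1+x+y,\qquad M_\pm=\prod_i(1\pm\eta\delta_i).$$
Then $\mathcal E=x^2/v\le x$.

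We use the Poisson identity $\mathbb E\prod_ih(\delta_i)=\exp\{\lambda\,\mathbb E(h(\delta)-1)\}$, and the inequality $e^{-t}\le1-t+t^2$ for $t\ge-1$.

The identity gives $\mathbb Ee^{-W}\le e^{-(1-1/e)y}$ and $\mathbb Ee^W\le e^{(e-1)y}$. Hence
$$\mathbb P(W\le y/8)\le e^{-y/2},\qquad\mathbb P(W>2y+x)\le e^{-x}.\tag{A.1}$$
It also gives
$$\mathbb E[T\mid W]=\cosh(\eta x)-1,\qquad\mathbb E[M_\pm^2\mid W]=\exp(\pm2\eta x+\eta^2y).\tag{A.2}$$
Since $\mathbb EW=y$, Jensen's inequality yields
$$\mathbb ET\ge\frac{x^2}2\,\mathbb E\eta^2\ge\frac{x^2}{32(1+y)}\ge\frac{\mathcal E}{32}.\tag{A.3}$$

Let $K_0\ge16$ be a universal constant, chosen in Case 2.

**Case 1: $\mathcal E\le K_0$.** Here $x\le2K_0\sqrt{1+y}$. Put $R=(1+y)/(1+W)$. We always have $R\le1+y$, and $R\le8$ when $W>y/8$. By (A.1), $\mathbb Ee^{R/2}\le e^4+e^{1/2}$.

Now $\eta x\le K_0\sqrt R/2$ and $\eta^2y\le R/16$. By (A.2) and the inequality $\cosh t-1\le t^2e^t/2$ for $t\ge0$,
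$$\mathbb ET^2\le1+\mathbb Ee^{K_0\sqrt R+R/16}\lesssim1,\qquad \mathbb ET\le\frac{x^2}{32(1+y)}\,\mathbb E\big[Re^{K_0\sqrt R/2}\big]\lesssim\mathcal E.$$
The last step uses $v\le(1+2K_0)(1+y)$.

If the second fold has $j$ observations at this state, then $T=0$ for $j\le1$, and $|T|\le(5/4)^j$ in general. For $\lambda\le1$ this gives
$$\mathbb ET^2\le\sum_{j\ge2}\frac{(25\lambda/16)^j}{j!}\le5\lambda^2.$$
Thus $\mathbb ET^2\lesssim b^2$ for every $\lambda$, which proves (i). Since $T\ge-1$, we have $\mathbb Ee^{-\theta T}\le1-\theta\mathbb ET+\theta^2\mathbb ET^2$. Together with (A.3), this proves (ii) in this case.

**Case 2: $\mathcal E>K_0$.** We first show that, with probability at least $1-2e^{-\mathcal E/2}$,
$$\eta y\le x/4\qquad\text{and}\qquad\eta x\ge\sqrt{\mathcal E}/6.\tag{A.4}$$

The first inequality is automatic if $y\le x$. If $y>x$, then $y\ge\mathcal E$. By (A.1), outside an event of probability $e^{-\mathcal E/2}$ we have $\eta y\le\sqrt y\le x/\sqrt{K_0}\le x/4$. The second inequality holds when $1+W\le2v$, which by (A.1) fails with probability at most $e^{-\mathcal E}$.

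Condition on a value of $W$ satisfying (A.4), and put $\xi_i=\delta_i-\eta\delta_i^2$. Then $\log M_+\ge\eta\sum_i\xi_i$. Also $\lambda\mathbb E\xi\ge3x/4$ and $\lambda\mathbb E\xi^2\le2y$. With $t=x/(8v)\le1/8$, the Poisson identity and Markov's inequality give
$$\mathbb P\Big(\sum_i\xi_i\le x/4\ \Big|\ W\Big)\le\exp(-tx/2+2t^2y)\le e^{-\mathcal E/32}.$$

Hence $T\ge\frac12e^{\sqrt{\mathcal E}/24}-1$ with probability at least $1-3e^{-\mathcal E/32}$. For $K_0$ large enough, this lower bound exceeds $\mathcal E$, and
$$\mathbb Ee^{-T}\le e^{-\mathcal E}+3e^{1-\mathcal E/32}\le e^{-\mathcal E/64}.$$
Jensen's inequality gives $\mathbb Ee^{-\theta T}\le e^{-\theta\mathcal E/64}$ for $\theta\in[0,1]$. ∎

## Appendix B. On the number of stalled episodes

We prove Lemma 3.2. For $A\subseteq\mathcal S$, let $h(A)$ be the probability that a complete episode visits $A$. For $s\in A$, let $\kappa(s)$ be the probability that a complete episode started at $s$ makes no later visit to $A$. Set $\kappa=0$ outside $A$, and let $\xi=\sum_t\kappa(s_t)$, summed over a complete episode.

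Episodes are almost surely finite, so we may decompose according to the last visit to $A$. This shows that, from any starting law, $\mathbb E\xi$ is the probability of visiting $A$. In particular it is at most $1$ from every state, and
$$\sum_sD_f(s)\kappa(s)=h(A).$$

We apply Khasminskii's moment argument. Since
$$\xi^j\le j!\sum_{t_1\le\dots\le t_j}\prod_{l=1}^j\kappa(s_{t_l}),$$
repeated use of the Markov property gives $\mathbb E\xi^j\le j!\,h(A)$ for $j\ge1$. Therefore $\mathbb Ee^{\xi/2}\le1+h(A)\le e^{h(A)}$.

Let $A_i$ be the set of states with empty queues after $i$ episodes, and let $\xi_i$ be the value of $\xi$ in complete episode $i$. If $A\subseteq A_m$, the complete episodes visit each $s\in A$ at least $n_s$ times. In that case $\sum_i\xi_i\ge\sum_s\kappa(s)n_s$.

These two sums are independent. Using $1-e^{-\kappa/2}\ge\kappa/3$ on $[0,1]$ and then (3.1),
$$\mathbb P(A\subseteq A_m)\le\mathbb E\exp\Big\{\frac12\sum_i\xi_i-\frac12\sum_s\kappa(s)n_s\Big\}\le\exp\Big\{mh(A)-\frac13\sum_s\lambda_s\kappa(s)\Big\}\le e^{-mh(A)}.$$
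A union bound over at most $2^S$ sets shows that $mh(A_m)\le S+t$ with probability at least $1-e^{-t}$.

If episode $i$ stalls, it either visits $A_{i-1}$ or empties a new queue. Let $I_i=\mathbb 1\{A_i\ne A_{i-1}\}$ and $p_i'=\mathbb E[I_i\mid\mathcal G_{i-1}]$. Then
$$p_i\le h(A_{i-1})+p_i'\le h(A_m)+p_i'.$$
We have $\sum_iI_i\le S$, and $\exp\{\sum_{i\le j}(p_i'/2-I_i)\}$ is a supermartingale. Hence $\sum_ip_i'\le2(S+t)$ with probability at least $1-e^{-t}$. Adding the two bounds proves the lemma. ∎

## Appendix C. On the indistinguishability of the two signs

We prove Lemma 4.2 in three steps. In both cases of the lemma, $\lambda\le c_0$ and $k\lambda^4\le c_0^4$.

The self-loop counts, decision-state observations and recorded actions have laws free of the sign, types and permutations. They can be generated from fresh randomness, so we discard them.

**Step 1: the flows from the hub to $x_\pm$.** Replace both means in (4.4) by $\lambda(2k-\bar K)/2\ge\lambda k/2$. Each mean changes by at most $\lambda|K-\bar K|$. For either sign, the resulting Kullback–Leibler divergence, averaged over the types, is at most
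$$4\lambda\,\mathrm{var}(K)/k\le\lambda.$$
This costs at most $\sqrt{\lambda/2}$ in total variation. The two counts now have a fixed law and are independent of everything else, so we discard them too.

**Step 2: separating entrances from exits.** For chain $i$, let $E_i$ count the observed entrances from the hub. Let $N_{i1},N_{i2},N_{i3}$ count the transitions along its three links, and let $Y_i\in\mathbb N^3$ count its exits to $(x_+,x_-,z)$.

Given $\sigma$, these records are independent and identically distributed across chains. The link counts are independent Poisson$(\lambda)$ variables, independent of $(E_i,Y_i)$. We compare this experiment with a *decoupled* one, in which $E_i$ and $Y_i$ are independent with unchanged marginals.

Let $I$ indicate that a chain is planted, and put $a=\mathbb EI=(1-p)/2$. The variables $E$ and $Y$ are independent given $I$. Their joint law therefore has density $1+\varphi(E)\psi(Y)$ with respect to the product of its marginals, where
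$$\varphi(E)=\frac{\mathbb E[I\mid E]-a}{\sqrt{a(1-a)}},\qquad\psi(Y)=\frac{\mathbb E[I\mid Y]-a}{\sqrt{a(1-a)}}.$$

Both functions have mean zero, and $\mathbb E\psi^2\le1$. The event $\{E\ge1\}$ has probability at most $a\lambda$ and implies $I=1$. It thus contributes at most $(1-a)\lambda$ to $\mathbb E\varphi^2$. On $\{E=0\}$, the number $d=a-\mathbb E[I\mid E=0]\in[0,a]$ satisfies $d\,\mathbb P(E=0)\le a(1-a)\lambda$, because $\varphi$ has mean zero. This event contributes at most $a\lambda$. Hence
$$\varrho:=\mathbb E\varphi^2\,\mathbb E\psi^2\le\lambda.$$

Assign a chain to class $j\in\{1,2,3\}$ if $j$ is its first link with count zero, and to class 4 if it has no such link. The class assignments have the same law in both experiments, and we condition on them. Cut each chain of class $j\le3$ at link $j$ into a head and a tail, each carrying its counts.

The observed data form a layered graph marked with counts. Its labels are uniformly permuted within each layer, so it can be generated from its isomorphism type using fresh randomness. That type is determined by:

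- the unordered collection of heads and the unordered collection of tails in each of classes 1, 2 and 3;
- the records of the chains in class 4.

It suffices to compare the two experiments on these data.

A class $j\le3$ of size $\ell$ is a broken sample in the sense of Bai and Hsing (2005). Its likelihood ratio is
$$\frac1{\ell!}\sum_\tau\prod_{i=1}^\ell\{1+\varphi(E_i)\psi(Y_{\tau(i)})\}=\sum_{r=0}^\ell\binom\ell r^{-1}\mathsf e_r(\varphi)\,\mathsf e_r(\psi).$$
Here $\tau$ ranges over permutations, and $\mathsf e_r$ is the elementary symmetric polynomial of degree $r$ in the $\ell$ values. In the decoupled experiment the summands on the right are orthogonal, and the $r$th has second moment $\varrho^r$. The likelihood ratio therefore has second moment at most $(1-\lambda)^{-1}$.

If class 4 has size $\ell$, its likelihood ratio has second moment $(1+\varrho)^\ell$. This size is binomial with $k$ trials and success probability at most $\lambda^3$. Multiplying over classes and averaging over the assignments gives
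$$1+\chi^2\le(1-\lambda)^{-3}\exp(k\lambda^4).$$
Thus, for either sign, the two experiments are uniformly close in total variation when $c_0$ is small.

**Step 3: comparing the exits.** In the decoupled experiment, only the independent vectors $Y_1,\dots,Y_k$ depend on $\sigma$. Let $P_\sigma$ be their common law. For $y\in\mathbb N^3$, write $|y|=y_1+y_2+y_3$ and $y!=y_1!\,y_2!\,y_3!$.

Planted and mirror chains have equal probability and equal total exit flow, and the sum of their flow vectors does not depend on $\sigma$. The decoy law does not depend on $\sigma$ either. Hence $P_+(y)=P_-(y)$ for $|y|\le1$. For $|y|\ge2$,
$$|P_+(y)-P_-(y)|\le\lambda^{|y|}/y!.$$

In case (i), the decoys give $P_-(y)\ge pe^{-1}16^{-|y|}/y!$. Therefore
$$\chi^2(P_+\Vert P_-)\le\frac ep\sum_{j\ge2}\frac{(48\lambda^2)^j}{j!}\lesssim\frac{\lambda^4}p\le\frac{c_0^4}k.$$
The chi-squared divergence between the $k$-fold products is then at most $e^{cc_0^4}-1$ for a universal $c$.

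In case (ii), the total variation between $P_+$ and $P_-$ is at most $\mathbb P\{\mathrm{Poisson}(\lambda)\ge2\}\le\lambda^2$. For the products it is at most $k\lambda^2\le c_0^2$.

All the distances in Steps 1–3 tend to zero uniformly as $c_0\to0$. By the triangle inequality, a small universal $c_0$ gives total variation at most $1/10$. ∎
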